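\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tw}{\tilde{\omega}}
\newcommand{\te}{\tilde{\eta}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Discounting by Half the Hospitalization Risk: Finite-Sample Calibration of the Composite Likelihood in Time-Since-Infection Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-since-infection (TSI) models can be fitted jointly to infections and hospital admissions through a composite likelihood that multiplies one factor for each day. A patient enters the factors of several days, so the product may count the same evidence more than once. We ask how large this overcounting can be. Suppose that the counts are observed without error, that transmission does not respond to realized admissions, and that an infected person is hospitalized with probability $\rho$. We prove that the composite likelihood ratio, raised to the power $1-\rho/2$, has expectation at most one, as a genuine likelihood ratio does. This holds for every study length, epidemic size, reproduction number and admission delay, and no larger power depending only on $\rho$ has the property. The proof rests on a sharp Brascamp--Lieb inequality for occupancy counts. For each hospitalization propensity we also identify the largest power that is valid over all transmission models. For widely spread delays it is smaller than a variance calculation suggests, and it remains the worst-case error exponent when the data are inspected every day. The results give tests and confidence sets that need no ergodicity assumption and no large-sample approximation.

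\medskip
\noindent\textit{Key words}: Brascamp--Lieb inequality; Composite likelihood; E-value; Hospitalization propensity; Misleading evidence.
\end{abstract}

\section{Introduction}

Decisions in an outbreak rest on a single time series, which is often short and seldom stationary. TSI models describe such a series by a renewal equation for daily infections (Fraser, 2007; Cori et al., 2013). Shi, Zhou and Huang (2024) extended them to hospital admissions by giving each infected person a random delay to admission. Surveillance data do not link admissions to infections, and this makes the full likelihood hard to evaluate. They therefore used a composite likelihood (Lindsay, 1988; Varin et al., 2011), in which each day is conditioned on earlier infections but not on earlier admissions. Their large-sample theory takes the delay distribution as known and assumes an ergodicity condition.

A genuine likelihood comes with a guarantee that needs no such conditions. Its ratio has expectation at most one under the hypothesis in the denominator, so a given false hypothesis is favored by a factor of $k$ with probability at most $1/k$ (Royall, 2000). The same property underlies mixture confidence sets (Robbins, 1970) and universal inference (Wasserman et al., 2020). A composite likelihood generally loses it. The usual remedy rescales the composite log-likelihood using the variance of its score (Royall and Tsou, 2003; Chandler and Bate, 2007; Pauli et al., 2011; Ribatet et al., 2012), and is justified asymptotically. For delayed epidemic outcomes, Goldwasser et al.\ (2025) support a product over days by bounding the correlation between consecutive counts. That bound also concerns second moments only.

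The finite-sample weights that we know of are much smaller. Nguyen (2020) obtained exact inference from H\"older's inequality by making the weights of the components sum to one, which for one series of $n$ days means a weight of $1/n$. If the delay has $d$ possible values, the inequality of Finner (1992) improves this to $1/d$. Negative association (Dubhashi and Ranjan, 1998) allows weight one, but it requires all daily factors to be monotone in the same direction. This need not hold when two delay distributions are compared, because a shift in the delay raises expected admissions on some days and lowers them on others.

This study determines the weight that is actually needed. We show that: 1) the weight $1-\rho/2$ suffices, where $\rho$ is the overall risk of hospitalization, and it is the best weight that depends only on $\rho$; 2) for each propensity, the best weight over all transmission models solves an entropy problem for one patient, and it can be strictly smaller than the variance-based weight; and 3) daily monitoring does not change the worst-case error exponent. Throughout, the counts are observed without error and transmission does not react to realized admissions. For a five-day delay and $\rho=0.2$, the composite likelihood ratio that guarantees rejection at the 5\% level falls from $3.2\times10^6$ under Finner's inequality to 28.

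The main tool is an inequality for arbitrary functions of the occupancy counts of independent, not necessarily identically distributed, balls. It belongs to the family of discrete Brascamp--Lieb inequalities studied for permutations and related symmetric models by Carlen, Lieb and Loss (2006), Barthe et al.\ (2011) and Bristiel and Caputo (2021). We use two standard devices from this area, namely duality with relative entropy (Carlen and Cordero-Erausquin, 2009) and tensorization (Ahlswede and G\'acs, 1976). Section 2 presents the model and the inequality, Section 3 derives the consequences for inference, and Section 4 evaluates them in published COVID-19 settings. All proofs are in the Supplementary Materials.

\section{Methods}

We first recall the joint model, and then reduce the calibration of its composite likelihood to an inequality for a single patient.

\subsection{Model and Notations}

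Let $I_r$ and $H_r$ be the numbers of new infections and admissions on day $r\ge0$. The initial count $I_0\ge1$ and any covariates are fixed. Write $\F_r=\sigma(I_0,\dots,I_r)$, let $\F_{-1}$ be trivial, and let $\F_\infty$ contain the whole incidence path. For $r\ge1$,
\begin{equation}
I_r\mid\F_{r-1}\sim{\rm Poisson}(R_r\Lambda_r),\qquad \Lambda_r=\sum_{s=1}^r\omega_sI_{r-s},
\end{equation}
where $\omega$ is the infectiousness function and $R_r$ is any $\F_{r-1}$-measurable reproduction number. Each infected person has a delay in $\{-1,0,\dots,\te\}$. A delay $s\ge0$ means admission $s$ days after infection, and $-1$ means no admission. The law $\tw$ of the delay is the hospitalization propensity. We set
\[
\rho=\sum_{s=0}^{\te}\tw_s,\qquad \tw_{\max}=\max_{0\le s\le\te}\tw_s,
\]
and assume $0<\rho<1$. The parameter $\gamma$ consists of the rule for $R_r$, together with $\omega$ and $\tw$.

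\begin{condition}[No feedback from admissions]\label{cond}
Given $\F_\infty$, the delays of all infected persons are independent with law $\tw$.
\end{condition}

All parameter values below are assumed to satisfy Condition \ref{cond}. It holds in the main model of Shi et al.\ (2024), where $R_r$ may depend on expected admissions. It excludes their supplementary model, where $R_r$ depends on realized admissions.

\subsection{Weighted Composite Likelihood Ratio}

The composite log-likelihood up to day $t$, and its difference at two parameter values, are
\[
\ell_{C,t}(\gamma)=\sum_{r=0}^t\log\Pb_\gamma(H_r,I_r\mid\F_{r-1}),\qquad
\Delta_t=\Delta_t(\gamma',\gamma)=\ell_{C,t}(\gamma')-\ell_{C,t}(\gamma).
\]
Given $\F_r$, the count $H_r$ is a sum of independent ${\rm Binomial}(I_{r-s},\tw_s)$ variables, and it has the same law given $\F_\infty$. Separating infections from admissions gives
\begin{equation}\label{factor}
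e^{\Delta_t}=L_t\prod_{r=0}^tf_r(H_r),\quad
L_t=\prod_{r=1}^t\frac{\Pb_{\gamma'}(I_r\mid\F_{r-1})}{\Pb_\gamma(I_r\mid\F_{r-1})},\quad
f_r(h)=\frac{\Pb_{\gamma'}(H_r=h\mid\F_r)}{\Pb_\gamma(H_r=h\mid\F_r)},
\end{equation}
where a ratio with zero denominator is set to zero. Here $L_t$ is a genuine likelihood ratio, and $\E_\gamma\{f_r(H_r)\mid\F_\infty\}\le1$ for each $r$. The difficulty is that the factors $f_r(H_r)$ are dependent.

We call a weight $w>0$ \emph{valid at} $\tw$ if
\begin{equation}\label{valid}
\E_\gamma\exp\{w\Delta_t(\gamma',\gamma)\}\le1
\end{equation}
for every $\gamma$ with propensity $\tw$, every $\gamma'$, every $I_0$ and every $t$. In other words, the weighted ratio is required to be an e-value.

For probability vectors $p$ and $q$ on $\{-1,0,\dots,\te\}$ with the same support, define
\[
K(q,p)=\sum_{s\ge-1}q_s\log\frac{q_s}{p_s},\qquad
K_C(q,p)=\sum_{s\ge0}\Big\{q_s\log\frac{q_s}{p_s}+(1-q_s)\log\frac{1-q_s}{1-p_s}\Big\},
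\]
with sums taken over the support. The first quantity is the information carried by one patient. The second is the information credited to that patient when each day is treated as a separate experiment. Let
\begin{equation}\label{wstar}
w^*(p)=\inf_{q\ne p}\frac{K(q,p)}{K_C(q,p)}.
\end{equation}
By continuity, the infimum may also include $q$ with smaller support. Taking a point mass at some $s\ge0$ shows that $w^*(p)\le1$.

\begin{lemma}[One patient]\label{one}
Let $p$ be a probability vector with $\rho=1-p_{-1}\in(0,1)$, and let $w>0$. Consider the inequality
\begin{equation}\label{onepatient}
p_{-1}+\sum_{s\ge0}p_sz_s^w\le\prod_{s\ge0}(1-p_s+p_sz_s)^w\qquad\text{for all }z_s\ge0.
\end{equation}
{\rm(a)} It holds if and only if $w\le w^*(p)$. {\rm(b)} It holds for $w=1-\rho/2$.
\end{lemma}

Part (a) is an instance of the duality of Carlen and Cordero-Erausquin (2009). Part (b) is the main step. It reduces to a hypercontractive inequality for the indicators of two disjoint events, a pair known as a Z-channel. Inequalities for such pairs have been used in combinatorics (Chang, 2026), but we are not aware of an earlier appearance of this exponent. Applying the lemma to one patient after another gives the following theorem.

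\begin{theorem}[Sharp inequality for occupancy counts]\label{occupancy}
Let $N$ balls be thrown independently, each with its own distribution. Suppose that each ball lands in at most one of the cells $0,\dots,t$, and lands in some cell with probability at most $\rho\in(0,1]$. Let $H_r$ be the number of balls in cell $r$. Then, for all nonnegative functions $\varphi_0,\dots,\varphi_t$,
\begin{equation}\label{BL}
\E\prod_{r=0}^t\varphi_r(H_r)^{1-\rho/2}\le\prod_{r=0}^t\{\E\varphi_r(H_r)\}^{1-\rho/2}.
\end{equation}
For every $N\ge1$, $t\ge1$ and $\rho$, the statement is false with any larger exponent.
\end{theorem}

Independent counts would allow exponent one. At $\rho=1$ the exponent is $1/2$, as in the inequality of Carlen, Lieb and Loss (2006) for permutations. Theorem \ref{occupancy} says that the linear interpolation between these two values is exact.

\section{Inference}

\subsection{The Critical Weight}

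For a given propensity, let $\pi(x)$ be the supremum of $\Pb_\gamma(\Delta_t\ge x)$ over all $\gamma$ with that propensity and all $\gamma'$, $I_0$ and $t$. It is the worst-case probability of misleading evidence of strength $e^x$.

\begin{theorem}[Critical weight]\label{critical}
Under Condition \ref{cond}:
\begin{itemize}
\item[\rm(a)] A weight $w$ is valid at $\tw$ if and only if $w\le w^*(\tw)$.
\item[\rm(b)] We have $\pi(x)\le e^{-w^*(\tw)x}$ for all $x>0$, and $-x^{-1}\log\pi(x)\to w^*(\tw)$ as $x\to\infty$.
\item[\rm(c)] We have $w^*(\tw)\ge1-\rho/2$, with equality when the risk $\rho$ is divided equally between two delays.
\end{itemize}
\end{theorem}

The composite log-likelihood therefore overstates the evidence by a factor of at most $2/(2-\rho)$, however many days a patient contributes to. The risk $\rho$ is that of the hypothesis under test, so nothing has to be estimated before the weight is used. This leads directly to tests and confidence sets.

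\begin{corollary}[Finite-sample inference]\label{inference}
Assume Condition \ref{cond}, fix $t$ and $\delta\in(0,1)$, and let $w_\gamma=1-\rho/2$ be computed at $\gamma$.
\begin{itemize}
\item[\rm(a)] For any probability measure $\Pi$ on the parameter space, chosen in advance, the set
\[
\Big\{\gamma:\ \ell_{C,t}(\gamma)>-\infty,\ \int e^{w_\gamma\Delta_t(\gamma',\gamma)}\,\Pi(d\gamma')<1/\delta\Big\}
\]
contains the true parameter with probability at least $1-\delta$.
\item[\rm(b)] For a propensity $q$ on $\{-1,\dots,\te\}$, let $\ell_H(q)=\sum_{r\le t}\log\Pb_q(H_r\mid\F_r)$, and let $N_t=\sum_{r\le t}I_r$. Given $\F_\infty$, with $\Pb_\gamma$-probability at least $1-\delta$,
\[
w_\gamma\Big\{\max_q\ell_H(q)-\ell_H(\tw)\Big\}<(\te+1)\{1+\log(N_t+1)\}+\log(1/\delta).
\]
\item[\rm(c)] Let $U_r$ be a function of $H_r$ and the incidence path that is a valid p-value under $\gamma$ given $\F_\infty$. With $n=t+1$, for all $x\ge n$,
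\[
\Pb_\gamma\Big(-\sum_{r=0}^t\log U_r\ge x\Big)\le\exp\big[-w_\gamma\{x-n-n\log(x/n)\}\big].
\]
\end{itemize}
\end{corollary}

Part (a) covers all parameters jointly, including $\omega$ and $\tw$. Part (b) gives a confidence region for the propensity that needs no integration. Part (c) allows daily checks of fit, such as two-sided checks for overdispersion, to be combined by Fisher's statistic. None of the three conditions on survival of the epidemic or requires an interior parameter value.

\subsection{Comparison with Variance-Based Adjustments}

Variance-based adjustments compare the variance of the composite score with the sum of the variances of its daily terms. We bound this ratio for every incidence path, and then compare it with the critical weight.

\begin{theorem}[Variances and tails]\label{variance}
Under Condition \ref{cond}:
\begin{itemize}
\item[\rm(a)] For any real functions $g_r$, with all variances taken given $\F_\infty$,
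\[
(1-\rho)\sum_{r=0}^t\Var g_r(H_r)\le\Var\sum_{r=0}^tg_r(H_r)\le\frac{\sum_{r=0}^t\Var g_r(H_r)}{1-\min(\rho/2,\tw_{\max})}.
\]
\item[\rm(b)] If $\tw_{\max}<\rho/e$, then
\[
\frac{\rho-\tw_{\max}}{\log(1/\tw_{\max})}\le\frac1{w^*(\tw)}-1\le\frac{\rho}{\log(\rho/\tw_{\max})-1}.
\]
In particular, $1-w^*(\tw)\sim\rho/\log(1/\tw_{\max})$ as $\tw_{\max}\to0$ with $\rho$ fixed.
\end{itemize}
\end{theorem}

Suppose the risk is spread evenly over $d$ days. By part (a), a discount of $\rho/d$ is enough to correct every variance. By part (b), the discount needed for (\ref{valid}) is asymptotically $\rho/\log d$. For example, with $\rho=0.5$ and $d=25$, the weight $0.98$ corrects every variance, while $w^*<0.9$. The lower bound comes from alternatives that concentrate admissions on one delay, which a local expansion does not see.

\subsection{Daily Monitoring}

A genuine likelihood ratio reaches $e^x$ at some time with probability at most $e^{-x}$ (Ville, 1939). No positive weight restores this statement exactly. Take $I_0=1$, $\omega_1=0$ and $(\tw_0,\tw_1)=(1/4,1/4)$, and let $\gamma'$ differ only in having $(\tw_0',\tw_1')=(1/5,0)$. If $H_0=0$ then $e^{\Delta_0}=16/15$, and if $H_0=1$ then $e^{\Delta_1}=16/15$. The false hypothesis is thus certain to be favored on one of the first two days. The next theorem shows that repeated inspection costs at most a polynomial factor.

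\begin{theorem}[Time-uniform bound]\label{monitor}
Under Condition \ref{cond}, for all $\gamma$, $\gamma'$ and $x\ge2$,
\[
\Pb_\gamma\big(\Delta_t\ge x\text{ for some }t\ge0\big)\le e^3(\te+1)\,x^2e^{-w^*(\tw)x}.
\]
\end{theorem}

By Theorem \ref{critical}(b), the exponent cannot be improved uniformly over transmission models. The prefactor has not been optimized, and for a short study a union bound over the days will be smaller.

\section{Application to COVID-19 Settings}

We evaluate the weights in three settings taken from Shi et al.\ (2024), without reanalyzing their data. Their simulations use $\te=5$ and $\rho=0.5$. Their county analysis selects $\te=4$ and reports risks of about $0.2$ in New York and $0.1$ in Miami-Dade. Consider testing a fully specified model with such a risk against any fixed alternative. A valid weight $w$ permits rejection at the 5\% level once the composite likelihood ratio reaches $20^{1/w}$. Table \ref{tab} gives these thresholds. In the two county settings they are close to the value 20 that the same argument gives for a full likelihood.

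\begin{table}[ht]
\centering
\caption{Weights and composite likelihood ratios sufficient for rejection at the 5\% level. Thresholds are rounded up.}\label{tab}
\medskip
\begin{tabular}{lcccccc}
\hline
&&&\multicolumn{2}{c}{Finner's inequality}&\multicolumn{2}{c}{Theorem \ref{critical}(c)}\\
Setting&$\te$&$\rho$&Weight&Threshold&Weight&Threshold\\
\hline
Simulation design&5&0.5&$1/6$&$6.4\times10^7$&0.75&55\\
New York&4&0.2&$1/5$&$3.2\times10^6$&0.90&28\\
Miami-Dade&4&0.1&$1/5$&$3.2\times10^6$&0.95&24\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

After a discount of half the hospitalization risk, the composite likelihood ratio of the joint TSI model satisfies the same fixed-time error bound as a genuine likelihood ratio. The proofs do not use the Poisson form of the incidence model, so they also cover negative binomial incidence. Theorem \ref{occupancy} allows each patient a different distribution. The weight $1-\rho/2$ therefore remains valid for propensities that change with calendar time, with $\rho$ the largest risk.

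The results have three limitations. First, they do not cover misreported counts or feedback from admissions to transmission. Second, sharpness is a worst-case statement, and a particular transmission model may tolerate a larger weight. Third, the region in Corollary \ref{inference}(b) pays a logarithm of the number of cases, so it will be wider than an asymptotic region when the latter is justified.

The weight can also be avoided by changing the statistic. Let $\mu_r=\E(H_r\mid\F_\infty)$. The bound $1+u\le e^u$ gives $\E(\prod_rz_r^{H_r}\mid\F_\infty)\le\exp\{\sum_r\mu_r(z_r-1)\}$, so a Poisson working likelihood ratio for admissions is an e-value as it stands. That statistic compares conditional means only. Theorem \ref{occupancy} applies to the exact daily distributions, and to any other function of the daily counts. A natural next question is the sharp weight when one patient can appear in several streams, such as admissions and deaths.

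\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahlswede, R. and G\'acs, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4, 925--939.

Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp--Lieb inequalities for Markov semigroups. \emph{Int. Math. Res. Not.} 2011, 2177--2216.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. \emph{Mach. Learn.} 35, 193--205.

Bristiel, A. and Caputo, P. (2021). Entropy inequalities for random walks and permutations. arXiv:2109.06009.

Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19, 373--405.

Carlen, E., Lieb, E. H. and Loss, M. (2006). An inequality of Hadamard type for permanents. \emph{Methods Appl. Anal.} 13, 1--17.

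Chandler, R. E. and Bate, S. (2007). Inference for clustered data using the independence loglikelihood. \emph{Biometrika} 94, 167--183.

Chang, F. (2026). A hypercontractive proof of the sharp bound for cancellative pairs. arXiv:2609.09105.

Cori, A., Ferguson, N. M., Fraser, C. and Cauchemez, S. (2013). A new framework and software to estimate time-varying reproduction numbers during epidemics. \emph{Am. J. Epidemiol.} 178, 1505--1512.

Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13, 99--124.

Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1893--1901.

Fraser, C. (2007). Estimating individual and household reproduction numbers in an emerging epidemic. \emph{PLoS ONE} 2, e758.

Goldwasser, J., Hu, A. J., Bilinski, A., McDonald, D. J. and Tibshirani, R. J. (2025). Estimating time-varying epidemic severity rates with adaptive deconvolution. arXiv:2510.16180.

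Henzi, A. and Ziegel, J. F. (2022). Valid sequential inference on probability forecast performance. \emph{Biometrika} 109, 647--663.

Lindsay, B. G. (1988). Composite likelihood methods. \emph{Contemp. Math.} 80, 221--239.

Nguyen, H. D. (2020). Universal inference with composite likelihoods. arXiv:2009.00848.

Pauli, F., Racugno, W. and Ventura, L. (2011). Bayesian composite marginal likelihoods. \emph{Statist. Sinica} 21, 149--164.

Ribatet, M., Cooley, D. and Davison, A. C. (2012). Bayesian inference from composite likelihoods, with an application to spatial extremes. \emph{Statist. Sinica} 22, 813--845.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1397--1409.

Royall, R. (2000). On the probability of observing misleading statistical evidence. \emph{J. Amer. Statist. Assoc.} 95, 760--768.

Royall, R. and Tsou, T.-S. (2003). Interpreting statistical evidence by using imperfect models: robust adjusted likelihood functions. \emph{J. R. Stat. Soc. B} 65, 391--404.

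Shi, J., Zhou, Y. and Huang, J. (2024). Unlocking the power of time-since-infection models: data augmentation for improved instantaneous reproduction number estimation. arXiv:2403.12243.

Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. \emph{Statist. Sinica} 21, 5--42.

Ville, J. (1939). \emph{\'Etude critique de la notion de collectif}. Paris: Gauthier-Villars.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \emph{Proc. Natl. Acad. Sci. USA} 117, 16880--16890.
\par\endgroup

\section*{Supplementary Materials: Detailed Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

We use two standard facts. The first is the variational inequality
\begin{equation}\label{gibbs}
\sum_sq_su_s-K(q,p)\le\log\sum_sp_se^{u_s},
\end{equation}
in which equality holds when $q_s\propto p_se^{u_s}$. The second is Ville's inequality: a nonnegative supermartingale with initial value $M$ reaches a level $c>0$ with probability at most $M/c$.

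\begin{proof}[Proof of Lemma \ref{one}(a)]
Discard the indices with $p_s=0$. By continuity it is enough to consider $z_s>0$. Write $Z$ for the left side of (\ref{onepatient}). Inequality (\ref{gibbs}), applied to $p$ and then to each ${\rm Bernoulli}(p_s)$ law, gives
\begin{align}
w\sum_{s\ge0}q_s\log z_s-K(q,p)&\le\log Z,\label{g1}\\
\sum_{s\ge0}q_s\log z_s-K_C(q,p)&\le\sum_{s\ge0}\log(1-p_s+p_sz_s).\label{g2}
\end{align}
Suppose $w\le w^*(p)$. Given $z$, choose $q$ to attain equality in (\ref{g1}). Then $K\ge wK_C$ and (\ref{g2}) yield (\ref{onepatient}). Conversely, suppose (\ref{onepatient}) holds. Given $q$, take $z_s=q_s(1-p_s)/\{p_s(1-q_s)\}$, which attains equality in (\ref{g2}). Then (\ref{g1}) and (\ref{onepatient}) yield $K\ge wK_C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{one}(b)]
Put $m=\rho/2$, $w=1-m$ and $n=1-\rho$.

\emph{Step 1: reduction to two delays.} Divide the indices $s\ge0$ into those with $z_s\ge1$ and those with $z_s<1$. Let $a$ and $b$ be the $p$-masses of the two groups, so that $a+b=2m$. Let $\zeta_a$ and $\zeta_b$ be the $p$-weighted means of $z_s$ in the groups, with the value one for a group of mass zero. By concavity of $z^w$, the left side of (\ref{onepatient}) is at most $n+a\zeta_a^w+b\zeta_b^w$. Also, $\prod(1+u_s)\ge1+\sum u_s$ whenever the $u_s\ge-1$ share a sign. We apply this within each group to $u_s=p_s(z_s-1)$. It then suffices to prove
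\begin{equation}\label{two}
n+a\zeta_a^w+b\zeta_b^w\le(1-a+a\zeta_a)^w(1-b+b\zeta_b)^w\qquad\text{for all }\zeta_a,\zeta_b\ge0.
\end{equation}
If $ab=0$, this is concavity of $z^w$. Since (\ref{two}) is symmetric and continuous, we may assume $0<a\le b$ and $\zeta_b>0$.

\emph{Step 2: reduction to one variable.} Let $\kappa=m/(1-m)\in(0,1)$, so that $1/w=1+\kappa$ and $1/m=1+1/\kappa$. Put
\[
y=\zeta_b^w,\qquad v=v(y)=\frac{n+by}{1-a},
\]
and note that $v(1)=1$. By H\"older's inequality, the left side of (\ref{two}) satisfies
\[
a\zeta_a^w+(1-a)v\le(1-a+a\zeta_a)^w\big\{a+(1-a)v^{1+1/\kappa}\big\}^m.
\]
It remains to show that, for all $y>0$,
\[
F(y)=w\log(1-b+by^{1+\kappa})-m\log\big\{a+(1-a)v^{1+1/\kappa}\big\}\ge0.
\]
We have $F(1)=0$ and
\[
F'(y)=\frac{b}{(1-b)y^{-\kappa}+by}-\frac{b}{av^{-1/\kappa}+n+by}.
\]
The term $by$ appears in both denominators, so $F'(y)$ has the sign of
\[
G(y)=av^{-1/\kappa}+n-(1-b)y^{-\kappa}.
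\]
Since $G(1)=0$, the function $F$ is minimized at $y=1$ as soon as $G$ is nondecreasing. Now
\[
G'(y)=\kappa(1-b)y^{-1-\kappa}-\frac{ab}{\kappa(1-a)}v^{-1-1/\kappa},
\]
so $G'(y)\ge0$ is equivalent to
\begin{equation}\label{key}
\frac{ab}{\kappa^2(1-a)(1-b)}\big(yv^{-1/\kappa}\big)^{1+\kappa}\le1.
\end{equation}

\emph{Step 3: proof of (\ref{key}).} Write $a=m(1-\tau)$ and $b=m(1+\tau)$ with $0\le\tau<1$. Then
\[
1-a=w(1+\kappa\tau),\qquad1-b=w(1-\kappa\tau),\qquad n=w(1-\kappa).
\]
The first factor in (\ref{key}) is thus $(1-\tau^2)/(1-\kappa^2\tau^2)$. The weighted arithmetic--geometric mean inequality gives
\[
v=\frac{(1-\kappa)+\kappa(1+\tau)y}{1+\kappa\tau}\ge\frac{\{(1+\tau)y\}^\kappa}{1+\kappa\tau},
\qquad\text{so}\qquad
yv^{-1/\kappa}\le\frac{(1+\kappa\tau)^{1/\kappa}}{1+\tau}.
\]
Hence the left side of (\ref{key}) is at most
\[
\Phi(\tau)=\frac{(1-\tau)(1+\kappa\tau)^{1/\kappa}}{(1-\kappa\tau)(1+\tau)^\kappa}.
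\]
We have $\Phi(0)=1$ and
\[
(\log\Phi)'(\tau)=(1+\kappa)\tau\Big\{\frac{\kappa}{(1-\kappa\tau)(1+\tau)}-\frac1{(1+\kappa\tau)(1-\tau)}\Big\}.
\]
The first denominator exceeds the second by $2(1-\kappa)\tau\ge0$, and $\kappa<1$. The derivative is therefore nonpositive, and $\Phi\le1$ on $[0,1)$.
\end{proof}

The next lemma is the usual tensorization argument, written as a supermartingale so that it can also be used for Theorem \ref{monitor}. Let $A_j$ be the cell of ball $j$, with $A_j=-1$ if the ball lands in no cell, and let $p_{jr}=\Pb(A_j=r)$.

\begin{lemma}\label{tensor}
Suppose that $A_1,\dots,A_N$ are independent and that the law of each satisfies (\ref{onepatient}) with the same $w$. For nonnegative functions $\varphi_r$,
\[
M_j=\prod_r\big[\E\{\varphi_r(H_r)\mid A_1,\dots,A_j\}\big]^w,\qquad0\le j\le N,
\]
is a supermartingale. In particular, $\E\prod_r\varphi_r(H_r)^w\le\prod_r\{\E\varphi_r(H_r)\}^w$.
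\end{lemma}

\begin{proof}
The sample space is finite, so by continuity we may assume $\varphi_r>0$. Fix $A_1,\dots,A_{j-1}$. By independence, $\E\{\varphi_r(H_r)\mid A_1,\dots,A_j\}$ depends on $A_j$ only through whether $A_j=r$. Write its value as $c_rz_r$ if $A_j=r$ and as $c_r$ otherwise. Then
\begin{align*}
\E(M_j\mid A_1,\dots,A_{j-1})&=\Big(\prod_rc_r^w\Big)\Big(p_{j,-1}+\sum_{r\ge0}p_{jr}z_r^w\Big)\\
&\le\prod_r\{c_r(1-p_{jr}+p_{jr}z_r)\}^w=M_{j-1}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{occupancy}]
Let $\rho_j=1-p_{j,-1}\le\rho$. If $0<\rho_j<1$, Lemma \ref{one} gives (\ref{onepatient}) for every $w\le1-\rho_j/2$, and hence for $w=1-\rho/2$. The case $\rho_j=0$ is trivial. The case $\rho_j=1$, where $w=1/2$, follows by continuity. Lemma \ref{tensor} now gives (\ref{BL}).

For sharpness, let each ball land in each of two adjacent cells with probability $\rho/2$. The pair of cells may differ between balls. Suppose (\ref{BL}) holds with exponent $w$, and take $\varphi_r(h)=\exp\{\epsilon(-1)^rh\}$. The logarithms of the two sides agree to first order in $\epsilon$, and their second-order terms give
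\[
w\Var\sum_r(-1)^rH_r\le\sum_r\Var H_r.
\]
The left side is $wN\rho$ and the right side is $N\rho(1-\rho/2)$. Thus $w\le1-\rho/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{critical}]
Write $p=\tw$ and let $w\le w^*(p)$. Condition on $\F_\infty$. Regard the persons infected by day $t$ as balls and the days $0,\dots,t+\te$ as cells. The law of each ball is a shift of $p$, so it satisfies (\ref{onepatient}). Apply Lemma \ref{tensor} with $\varphi_r=f_r$ for $r\le t$ and $\varphi_r=1$ otherwise. This gives
\begin{equation}\label{conditional}
\E_\gamma\Big\{\prod_{r=0}^tf_r(H_r)^w\ \Big|\ \F_\infty\Big\}\le1.
\end{equation}
By (\ref{factor}) and $w\le1$, we obtain $\E_\gamma e^{w\Delta_t}\le\E_\gamma L_t^w\le(\E_\gamma L_t)^w\le1$. So $w$ is valid, and Markov's inequality gives the upper bound in (b).

For the lower bound, fix $q\ne p$ with the same support, and write $K=K(q,p)$ and $K_C=K_C(q,p)>0$. Take a constant reproduction number, an infectiousness function with $\omega_s=0$ for $s\le\te$, the initial count $I_0=N$, and $t=\te$. Let $\gamma'$ differ from $\gamma$ only in having propensity $q$. Then $I_1=\dots=I_t=0$ and $L_t=1$. With $A_1,\dots,A_N$ the delays of the initial cases,
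\[
\Delta_t=\sum_{j=1}^N\ \sum_{s\ge0:\,p_s>0}\Big\{1(A_j=s)\log\frac{q_s}{p_s}+1(A_j\ne s)\log\frac{1-q_s}{1-p_s}\Big\}.
\]
Under $\gamma'$ this is a sum of $N$ independent, identically distributed, bounded terms with mean $K_C$. For $0<\epsilon<K_C$, consider the event
\[
\mathcal{A}=\Big\{\Delta_t\ge N(K_C-\epsilon),\ \ \sum_j\log(q_{A_j}/p_{A_j})\le N(K+\epsilon)\Big\}.
\]
By the law of large numbers, $\Pb_{\gamma'}(\mathcal{A})\ge1/2$ for large $N$. A change of measure gives $\Pb_\gamma(\mathcal{A})\ge e^{-N(K+\epsilon)}/2$. Choosing $N=\lceil x/(K_C-\epsilon)\rceil$ shows that
\[
\limsup_{x\to\infty}\{-x^{-1}\log\pi(x)\}\le\frac{K+\epsilon}{K_C-\epsilon}.
\]
Letting $\epsilon\to0$ and taking the infimum over $q$ completes (b). Any valid $w$ satisfies $\pi(x)\le e^{-wx}$, so (b) forces $w\le w^*(p)$. This completes (a).

The inequality in (c) is Lemma \ref{one}. If two delays have mass $m=\rho/2$ each, let $q$ move mass $\epsilon$ from one to the other. Then $K=\epsilon^2/m+O(\epsilon^3)$ and $K_C=\epsilon^2/\{m(1-m)\}+O(\epsilon^3)$, so $w^*(p)\le1-m$.
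\end{proof}

\begin{proof}[Proof of Corollary \ref{inference}]
(a) By Theorem \ref{critical} and Tonelli's theorem, the integral has expectation at most one at the true parameter. Apply Markov's inequality.

(b) We use the shrinkage argument of Blum and Kalai (1999). Put $d=\te+1$. Let $\Pi$ be the uniform law on the $d$-dimensional simplex of propensities, and let $\hat q$ maximize $\ell_H$. The function $e^{\ell_H(q)}$ is a sum of products of at most $dN_t$ factors, each of the form $q_s$ or $1-q_s$. Let $\epsilon=1/(N_t+1)$. The points $q=(1-\epsilon)\hat q+\epsilon q'$, with $q'$ in the simplex, form a set of $\Pi$-measure $\epsilon^d$. On this set every factor is at least $1-\epsilon$ times its value at $\hat q$. Since $(1-\epsilon)^{N_t}\ge e^{-1}$ and $w_\gamma\le1$,
\[
\int e^{w_\gamma\{\ell_H(q)-\ell_H(\tw)\}}\Pi(dq)\ge\{e(N_t+1)\}^{-d}e^{w_\gamma\{\ell_H(\hat q)-\ell_H(\tw)\}}.
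\]
By (\ref{conditional}), the left side has conditional expectation at most one. Markov's inequality finishes the proof.

(c) For $0\le\lambda<1$ we have $\E_\gamma(U_r^{-\lambda}\mid\F_\infty)\le1/(1-\lambda)$. Theorem \ref{occupancy} and Markov's inequality bound the probability by $\{e^{-\lambda x}(1-\lambda)^{-n}\}^{w_\gamma}$. Take $\lambda=1-n/x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{variance}(a)]
Condition on $\F_\infty$ and use the balls and cells of the proof of (\ref{conditional}), with $g_r=0$ for $r>t$. Revealing $A_j$ changes the conditional mean of $g_r(H_r)$ by $c_{jr}\{1(A_j=r)-p_{jr}\}$, where $c_{jr}$ depends only on $A_1,\dots,A_{j-1}$. Martingale increments are orthogonal, so
\[
\Var\sum_rg_r(H_r)=\sum_j\E Q_j,\qquad\sum_r\Var g_r(H_r)=\sum_j\E Q_j^0,
\]
where, with sums over $r\ge0$,
\[
Q_j=\sum_rp_{jr}c_{jr}^2-\Big(\sum_rp_{jr}c_{jr}\Big)^2,\qquad Q_j^0=\sum_rp_{jr}(1-p_{jr})c_{jr}^2.
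\]
The Cauchy--Schwarz inequality gives $Q_j\ge(1-\rho)\sum_rp_{jr}c_{jr}^2\ge(1-\rho)Q_j^0$. Dropping the square gives $Q_j\le Q_j^0/(1-\tw_{\max})$. Finally, put $w=1-\rho/2$ and $z_r=e^{\epsilon c_{jr}}$ in (\ref{onepatient}) for the law of $A_j$, and expand the logarithms to second order in $\epsilon$. This gives $(1-\rho/2)Q_j\le Q_j^0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{variance}(b)]
Write $p=\tw$ and discard indices with $p_s=0$. By (\ref{wstar}), $1/w^*(p)-1=\sup_q(K_C-K)/K$. Let $q$ be the point mass at a delay $u\ge0$ with $p_u=\tw_{\max}$. Then $K=\log(1/\tw_{\max})$ and
\[
K_C-K=-\sum_{s\ge0,\,s\ne u}\log(1-p_s)\ge\rho-\tw_{\max},
\]
which is the lower bound.

For the upper bound, let $J=\log(\rho/\tw_{\max})-1>0$ and define
\begin{equation}\label{phi}
\phi(x,y)=x\log(x/y)-x+y=(x-y)^2\int_0^1\frac{1-u}{y+u(x-y)}\,du.
\end{equation}
Then $K=\sum_{s\ge-1}\phi(q_s,p_s)$ and
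\begin{equation}\label{excess}
K_C-K=\sum_{s\ge0}\phi(1-q_s,1-p_s)-\phi(q_{-1},1-\rho).
\end{equation}
For $s\ge0$ and $x\ge\rho$,
\begin{equation}\label{large}
\phi(x,p_s)\ge(x-p_s)\{\log(x/p_s)-1\}\ge J(x-p_s).
\end{equation}
We split (\ref{excess}) according to the set $B=\{s\ge0:q_s\ge\rho\}$.

First let $s\ge0$ lie outside $B$. By (\ref{phi}), the ratio $\phi(1-x,1-p_s)/\phi(x,p_s)$, extended continuously at $x=p_s$, is increasing in $x$. The bound $\phi(x,y)\le(x-y)^2/y$ gives
\[
\phi(1-\rho,1-p_s)\le\frac{(\rho-p_s)^2}{1-p_s}\le\rho(\rho-p_s).
\]
By (\ref{large}), the ratio at $x=\rho$ is therefore at most $\rho/J$. As $q_s<\rho$, we conclude that $\phi(1-q_s,1-p_s)\le(\rho/J)\phi(q_s,p_s)$.

If $B$ is empty, the remaining term of (\ref{excess}) is nonpositive. Otherwise let $q_B$ and $p_B$ be the masses of $B$. Since $q_s\ge p_s$ on $B$, the integral in (\ref{phi}) shows that
\[
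\sum_{s\in B}\phi(1-q_s,1-p_s)\le\phi(1-q_B,1-p_B).
\]
Moreover, $q_{-1}\le1-q_B\le1-\rho$, and $\phi(\cdot,1-\rho)$ is decreasing on $[0,1-\rho]$. The remaining terms of (\ref{excess}) thus sum to at most
\begin{align*}
\phi(1-q_B,1-p_B)-\phi(1-q_B,1-\rho)&=(1-q_B)\log\frac{1-\rho}{1-p_B}+\rho-p_B\\
&\le\frac{(\rho-p_B)(q_B-p_B)}{1-p_B}\le\rho(q_B-p_B),
\end{align*}
where we used $\log u\le u-1$. By (\ref{large}), this is at most $(\rho/J)\sum_{s\in B}\phi(q_s,p_s)$. Adding the two parts gives $K_C-K\le(\rho/J)K$. The asymptotic statement follows because the two bounds tend to zero and their ratio tends to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{monitor}]
The supermartingale of Lemma \ref{tensor} contains factors for days that have not yet been observed. We bound these from below, in the spirit of the correction for lagged forecasts of Henzi and Ziegel (2022). To keep the cost bounded, we truncate the factors in only one block of days at a time.

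Let $w=w^*(\tw)\in[1/2,1]$ and $d=\te+1$. Fix $\lambda\in[1/2,1)$ and put $c=2(1-\lambda)/d\le1$. Let $S_t=\sum_{r\le t}\log f_r(H_r)$. In Steps 1 and 2, all probabilities are under $\gamma$ and conditional on $\F_\infty$.

\emph{Step 1: truncation.} Let $g_r=f_r(H_r)^\lambda$ and $\varepsilon_r=1-\E g_r\in[0,1]$. The convex function $\psi(g)=\lambda g^{1/\lambda}+1-\lambda-g$ satisfies $\psi(1)=\psi'(1)=0$, and $\psi''\ge1-\lambda$ on $(0,1]$. Since $\E f_r(H_r)\le1$,
\[
\tfrac12(1-\lambda)\,\E(1-g_r)_+^2\le\E\psi(g_r)\le\varepsilon_r.
\]
Using $(u-1/d)_+\le d\,u_+^2/4$, we obtain $\E(1-1/d-g_r)_+\le\varepsilon_r/c$. Hence $\bar g_r=\max(g_r,1-1/d)+\varepsilon_r$ is a function of $H_r$ with
\begin{equation}\label{trunc}
\bar g_r\ge g_r,\qquad\bar g_r\ge1-1/d,\qquad1\le\E\bar g_r\le1+\varepsilon_r/c.
\end{equation}

\emph{Step 2: blocks.} Fix a horizon $T$, and partition $\{0,\dots,T\}$ into the intervals
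\[
B_k=\{r\le T:\ kc\le\varepsilon_0+\dots+\varepsilon_r<(k+1)c\},\qquad k\ge0.
\]
Consider a nonempty block $B_k=\{u,\dots,v\}$. Then $\sum_{r\le u}\varepsilon_r\ge kc$ and $\sum_{u<r\le v}\varepsilon_r<c$. Set $\varphi_r=g_r$ for $r\le u$ and $\varphi_r=\bar g_r$ for $u<r\le v$. Let $\mathcal{C}_t$ be generated by $\F_\infty$ and the delays of all persons infected by day $t$, with $\mathcal{C}_{-1}=\F_\infty$. Order the patients by day of infection. By Lemma \ref{tensor},
\[
M_t=\prod_{r=0}^v\{\E(\varphi_r\mid\mathcal{C}_t)\}^w,\qquad-1\le t\le v,
\]
is a supermartingale. By (\ref{trunc}) and $\E g_r\le e^{-\varepsilon_r}$, its initial value satisfies $M_{-1}\le e^{w(1-kc)}$.

Let $t\in B_k$. The conditional expectations in $M_t$ are of three kinds.
\begin{itemize}
\item For $r\le t$, the count $H_r$ is $\mathcal{C}_t$-measurable, so $\E(\varphi_r\mid\mathcal{C}_t)\ge g_r$.
\item For $t<r\le t+\te$, of which there are at most $d-1$, we have $\E(\varphi_r\mid\mathcal{C}_t)\ge1-1/d$. Their product is at least $e^{-1}$.
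\item For $r>t+\te$, the count $H_r$ involves only persons infected after day $t$, so $\E(\varphi_r\mid\mathcal{C}_t)=\E\bar g_r\ge1$.
\end{itemize}
Therefore $M_t\ge e^{-w}e^{w\lambda S_t}$. For any real $y$, Ville's inequality gives
\[
\Pb(S_t\ge y\text{ for some }t\in B_k)\le e^{2w-wkc}e^{-w\lambda y}.
\]
We have $\sum_{k\ge0}e^{-wkc}\le1+1/(wc)\le(1+1/w)/c$. The function $e^{2w}(1+1/w)$ is increasing on $[1/2,1]$, so it is at most $2e^2$. Summing over $k$ and letting $T\to\infty$ yields
\begin{equation}\label{maxS}
\Pb_\gamma(S_t\ge y\text{ for some }t\mid\F_\infty)\le\frac{e^2d}{1-\lambda}\,e^{-w\lambda y}.
\end{equation}

\emph{Step 3: the incidence factor.} The process $L_t$ is a nonnegative supermartingale with $L_0=1$. By Ville's inequality, $L^*=\sup_tL_t$ satisfies $\Pb_\gamma(L^*>z)\le1/z$. Since $L^*\ge1$, it follows that $\E_\gamma(L^*)^{w\lambda}\le\E_\gamma(L^*)^\lambda\le1/(1-\lambda)$. If $\Delta_t\ge x$, then $S_t\ge x-\log L^*$, and $L^*$ is $\F_\infty$-measurable. We apply (\ref{maxS}) with $y=x-\log L^*$ and take expectations, which gives
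\[
\Pb_\gamma(\Delta_t\ge x\text{ for some }t)\le\frac{e^2d}{(1-\lambda)^2}\,e^{-w\lambda x}.
\]
For $x\ge2$, the choice $\lambda=1-1/x$ gives the stated bound.
\end{proof}

\end{document}
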